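# Slow Mixing of Stochastic Gradient Descent with Normalization and Weight Decay When the Hessian Drops Rank at Two Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Yu proved that SGD with learning rate $\eta$ and weight decay $\lambda$ mixes on a scale-invariant loss in $\widetilde O(1/(\eta\lambda))$ steps. Their main hypotheses are non-degenerate noise, a compact, connected, analytic manifold of minimizers, and a Hessian of maximal rank along it. We show that almost nothing of this rate survives if the rank condition fails at two points.

For every $\alpha<1/2$ and finite $k$ we construct a $C^k$ loss, in a dimension depending on $\alpha$ and $k$, whose minimizers form a great circle and whose other critical points are global maximizers. Both SGD and its SDE approximation keep two open sets of initializations apart for $\exp((\eta\lambda)^{-\alpha})$ steps as $\eta\lambda\to0$ with $\eta\le\lambda\le1$. The noise is additive, and its covariance can be arbitrarily close to the identity. For the SDE with everywhere non-degenerate noise, no trapping exponent above $1/2$ is possible. On a second loss, the SDE mixes in time $\widetilde O(1/(\eta\lambda))$ under isotropic noise, while an arbitrarily small fixed anisotropy makes this time at least stretched exponential. Both losses are purpose-built and are not analytic.

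## 1 Introduction

Normalization layers make a training loss invariant under rescaling of the parameters. Weight decay (WD) then acts on the network only through the effective learning rate. We study SGD+WD and its SDE approximation,

$$x(n+1)=(1-\eta\lambda)x(n)-\eta\nabla L_{\xi_n}(x(n)),\tag{1}$$

$$\mathrm dX=-\eta\nabla L(X)\,\mathrm dt-\eta\lambda X\,\mathrm dt+\eta\,\sigma(X)\,\mathrm dW.\tag{2}$$

Here the $\xi_n$ are independent uniform samples, $L=\mathbb E L_\xi$, and $\Sigma=\sigma\sigma^\top$ is the covariance of $\nabla L_\xi$.

The *Fast Equilibrium Conjecture* of Li, Lyu and Arora [1] predicts that the network outputs forget the initialization in time $\widetilde O(1/(\eta\lambda))$. Separate basins are a known obstruction [4], so the question of interest concerns a single basin. There, Li, Wang and Yu [2, Theorem 5.5] proved an asymptotic form of the conjecture for $C^4$ losses under three hypotheses:

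- **(H1)** The unit-norm minimizers form a compact, connected, analytic manifold.
- **(H2)** The noise spans the tangent spaces of this manifold, and $\operatorname{tr}\Sigma$ is analytic.
- **(H3)** At every minimizer, the Hessian is positive definite in the normal directions.

Hypothesis (H3) can look like a technical convenience. The minimizers are connected and the noise moves along them, so there is no loss barrier to climb. Experience with Langevin dynamics suggests that a degenerate Hessian should then cost at most a polynomial factor [10]. This leads to our question:

> *How slowly can SGD+WD mix if (H1) and (H2) hold and (H3) fails at only finitely many points?*

### 1.1 Our Results

Write $\varepsilon=\eta\lambda$. The effective learning rate settles at order $\sqrt\varepsilon$, so the natural time scale for crossing a loss barrier of constant height is $\exp(\Theta(\varepsilon^{-1/2}))$. A landscape with no barrier can be nearly as slow.

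**Theorem 1.1** (Informal version of Theorem 6.1). *For every $\alpha<1/2$ and $k\ge5$, there is a $C^k$ loss satisfying (H1), and satisfying (H3) except at two points, whose critical points are all global extrema. Under slightly anisotropic additive noise satisfying (H2), both (1) and (2) keep two open sets of initializations apart for time $\exp(\varepsilon^{-\alpha})$ as $\varepsilon\to0$ with $\eta\le\lambda\le1$.*

The loss, the noise and the initializations are all fixed before $\varepsilon\to0$. Our **main contributions** are the following.

1. We show that noise of *constant* covariance can push SGD steadily along a valley whose Hessian is periodic (Lemma 3.1). We turn this drift into a barrier at finite learning rate (Lemma 4.2).
2. We give one loss on which (2) mixes in time $O(\varepsilon^{-1}\log(1/\varepsilon))$ under isotropic noise, but needs time $\exp(\varepsilon^{-c})$ under an arbitrarily small fixed anisotropy (Theorem 5.1).
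3. We reach every trapping exponent below $1/2$ (Theorem 6.1). We show that $1/2$ cannot be exceeded for (2) with everywhere non-degenerate noise (Proposition 6.2).

## 2 Preliminary

**Notations.** Let $\mathbb S$ be the unit sphere of $\mathbb R^D$ and $\bar x=x/|x|$. We write $x=(x_0,w,y)\in\mathbb R\times\mathbb R^{D-3}\times\mathbb R^2$ and $e_0=(1,0,0)$. Functions on $\mathbb S$ are extended scale invariantly.

Throughout, $\eta\le\lambda\le1$, the initialization has unit norm, and $\varepsilon$ is small. The notation $\operatorname{poly}(B)$ means $B^C$ with an *absolute* exponent. Other constants, including those in $O(\cdot)$ and $\asymp$, may depend on the loss and the noise but not on $\eta,\lambda$. A constant $C_k$ depends only on $k$.

We fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac14]$, $\chi=0$ on $[\frac12,\infty)$ and $|\chi'|\le8$.

**The noise.** For $\delta\in[0,\frac12]$, let

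$$L_\xi(x)=L(x)+\langle\zeta_\xi,\bar x\rangle,\qquad \zeta_\xi=\big(\pm\sqrt{D-2}\,e_i,\ \pm\sqrt{1+\delta},\ \pm\sqrt{1-\delta}\big).\tag{3}$$

The index $\xi$ ranges over all signs and all coordinate vectors $e_i$ of $\mathbb R^{D-2}$. This is a finite-sample variant of the noise in [2, Section 6.1]. Let $J=\operatorname{diag}(1,-1)$, acting on $y$. Then

$$\Sigma(x)=|x|^{-2}(I-\bar x\bar x^\top)(I+\delta J)(I-\bar x\bar x^\top).$$

Its trace is analytic. On every tangent space of $\mathbb S$, its eigenvalues lie in $[1-\delta,1+\delta]$.

**Definition 2.1.** A loss on $\mathbb S$ is *admissible* if:

- it is even in $x_0$, and its global minimizers form a great subsphere $\Gamma_1\ni\pm e_0$ of positive dimension;
- (H3) holds on $\Gamma_1\setminus\{\pm e_0\}$;
- every critical point outside $\Gamma_1$ is a global maximizer.

**Definition 2.2.** A trajectory is *trapped until time $N$* if $\bar x_0\ge\frac12$ at all times up to $N$.

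Trapping obstructs mixing in function space. Every loss on $\mathbb S$ is a function of the outputs of the normalized linear model $F_z(x)=\langle z,\bar x\rangle$. If one initialization is trapped with probability $0.9$, then by symmetry its mirror image keeps $F_{e_0}\le-\frac12$ with probability $0.9$. No single distribution is close to both laws of $F_{e_0}$.

Let $\mathcal G=\{u\in\mathbb S:\sqrt D\,|y|+|\nabla L(u)|\le0.4\}$ and $\bar\gamma=3\sqrt\varepsilon$.

**Lemma 2.3.** *Let $f$ be scale invariant and let $u$ be the current direction. A step of (1) replaces $f(u)$ by $f(u-\gamma\nabla L_\xi(u))$, where $\gamma=\eta/((1-\varepsilon)|x|^2)$. Under (2), the drift of $f$ is*

$$-\gamma\langle\nabla f,\nabla L\rangle(u)+\tfrac12\gamma^2\langle\nabla^2f,\Sigma\rangle(u),\qquad\gamma=\eta/|X|^2.\tag{4}$$

*For the noise (3), in both cases $\gamma\le\bar\gamma$ until the direction leaves $\mathcal G$.*

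### 2.1 The Limiting Map of Gradient Flow

Like [2, 3, 7], we use the map $\Phi$ that sends a point to its limit under gradient flow. We need bounds on $\Phi$ that deteriorate only polynomially as the Hessian degenerates.

**Lemma 2.4.** *Let $L_0\ge0$ be scale invariant and $C^5$, let $p\in\mathbb S$ be a zero of $L_0$, and let $B\ge2$. Suppose that within distance $1/B$ of $p$, the first five derivatives of $L_0$ are bounded by $B$ and its zeros form a submanifold of codimension $M$. Suppose also that the $M$-th largest eigenvalue of $\nabla^2L_0(p)$ is at least $1/B$.*

*Then within distance $1/\operatorname{poly}(B)$ of $p$, the map $\Psi(x)=\Phi(\bar x)$ associated with $L_0$ is $C^3$, and its first three derivatives are bounded by $\operatorname{poly}(B)$. On that ball, with $e$ the distance to the zero set,*

$$\frac{e^2}{8B}\le L_0\le\frac{Be^2}2,\qquad\frac e{4B}\le|\nabla L_0|\le Be.\tag{5}$$

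Both lemmas are proved in Appendix A. On the unit-norm zero set $\Lambda$ of $L_0$, define

$$\mathcal AF=\tfrac12\langle\nabla^2(F\circ\Psi),\Sigma\rangle.$$

Up to a time change, $\mathcal A$ generates the direction of the limiting diffusion of [2].

## 3 Warm-up: A Motor Driven by Constant Noise

Both constructions use the periodic matrix $H$ and the periodic function $\omega$ given by

$$H(\theta)=I+\frac1{20}\begin{pmatrix}\cos\theta&1+\sin\theta\\1+\sin\theta&-\cos\theta\end{pmatrix},\qquad\omega(\theta)=\frac1{20}\Big(\frac{\cos^2\theta}{398-2\sin\theta}-\sin\theta\Big).$$

Note that $\|H-I\|\le\frac1{10}$ and that the mean $\bar\omega$ of $\omega$ over a period is positive. We write $\det_+$ for the product of the nonzero eigenvalues of a matrix.

**Lemma 3.1.** *In the setting of Lemma 2.4, suppose that $L_0$ is even in $y$ and $\Lambda\subset\{y=0\}$. Suppose that on $\Lambda$ the block $\nabla_y^2L_0$ is a positive function times $H(\theta)$, for a smooth function $\theta$. Then, for the noise (3),*

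$$\mathcal AF=\tfrac12\Delta_\Lambda F-\tfrac14\langle\nabla_\Lambda\log\det\nolimits_+\nabla^2L_0,\nabla_\Lambda F\rangle-\tfrac\delta2\,\omega(\theta)\langle\nabla_\Lambda\theta,\nabla_\Lambda F\rangle.\tag{6}$$

*Proof.* Put $G=F\circ\Psi$ and $\mathsf H=\nabla^2L_0$. As in [3], we differentiate the identity $\langle\nabla G,\nabla L_0\rangle=0$ at a point of $\Lambda$. One differentiation, together with scale invariance, shows that $v=\nabla G$ is tangent to $\Lambda$. Hence $v=\nabla_\Lambda F$. A second differentiation gives

$$\nabla^2G\,\mathsf H+\mathsf H\,\nabla^2G=-\partial_v\mathsf H.\tag{7}$$

At $p\in\Lambda$ we have $\Sigma=I-pp^\top+\delta J$. The trace of $\nabla^2G$ over $T_p\Lambda$ is $\Delta_\Lambda F$, because $\nabla G$ is tangent. Multiplying (7) by the pseudoinverse of $\mathsf H$ shows that its trace over the range of $\mathsf H$ is $-\frac12\partial_v\log\det_+\mathsf H$. This gives the first two terms of (6).

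By evenness, $\mathsf H$ has no entries coupling $y$ to the other coordinates. The $y$-block of (7) therefore shows that $\nabla_y^2G$ equals $-(\partial_v\theta)Q$ plus a multiple of $I$, where $QH+HQ=H'$. Since $\det H=(398-2\sin\theta)/400$,

$$\operatorname{tr}Q=\tfrac12(\log\det H)'=-\frac{\cos\theta}{398-2\sin\theta}.$$

Multiplying $QH+HQ=H'$ by $J$ and taking traces gives

$$2\operatorname{tr}(JQ)+\tfrac1{10}\cos\theta\operatorname{tr}Q=-\tfrac1{10}\sin\theta.$$

Thus $\operatorname{tr}(JQ)=\omega$, which gives the last term. ∎

The second term of (6) is the familiar bias toward flat minima. Its potential returns to its starting value whenever the Hessian does. The third term, which we call the *motor*, accumulates a potential difference of $2\pi\delta\bar\omega$ in every period. Near a point where the Hessian vanishes, a $C^k$ loss has room for infinitely many periods.

## 4 Barriers at Finite Learning Rate

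The limit theorem of [2] covers $\widetilde O(1/\varepsilon)$ steps, whereas we need exponentially many. We therefore construct supermartingales for (1) and (2) directly. Proofs are in Appendix B.

In this section the noise is (3), and the process is stopped on leaving $\mathcal G$. The number $B$ is larger than a constant depending on the loss and the noise, and $\bar\gamma\le1/\operatorname{poly}(B)$ for a large enough absolute exponent. A *run* in a set $\mathcal W\subset\mathbb S$ is a time interval, starting at an integer, during which the direction stays in $\mathcal W$.

**Lemma 4.1** (Wall). *Suppose the first two derivatives of $f$ are bounded by $B$ within distance $1/B$ of $\mathcal W$, and $\langle\nabla f,\nabla L\rangle\ge1/B$ on $\mathcal W$. Then the probability that some run in $\mathcal W$ increases $f$ by $1$ before time $N$ is at most $(N+1)\exp(-1/(B^5\bar\gamma))$.*

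**Lemma 4.2** (Motor). *Let Lemma 2.4 apply to $L_0$ at every point of $\Lambda'\subset\Lambda$. Let the first three derivatives of $\theta$ be bounded by $B$ within distance $1/B$ of $\Lambda'$. Suppose that on $\Lambda'$*

$$\mathcal A[F(\theta)]=\tfrac\kappa2\big(F''-(U'+b)F'\big),\qquad\kappa\ge1,\quad b\ge b_0.\tag{8}$$

*Here $b_0,C_0>0$ are constants, and $U$ satisfies $-C_0\le U\le0$ and $|U'|,|U''|\le B$ on an interval containing the $1$-neighborhood of $\theta(\Lambda')$.*

*Then there are $\rho=1/\operatorname{poly}(B)$ and $c=c(b_0,C_0)>0$ with the following property. Let $\mathcal W$ lie within distance $\rho$ of $\Lambda'$, and let $|\nabla(L-L_0)|\le\min(\rho,1/N)$ on $\mathcal W$. For $h\ge4$, a run in $\mathcal W$ with a given starting time increases $\theta$ by $h$ before time $N$ with probability at most $3e^{-ch}$.*

**Remark 4.3** (Small steps). In unit time, the direction under (1) moves by $O(\bar\gamma)$. Under (2), its drift is $O(\bar\gamma)$ and its quadratic variation is $O(\bar\gamma^2)$. By the exponential martingale inequality, outside an event of probability $O(Ne^{-c/\bar\gamma})$, it moves by at most $\sqrt{\bar\gamma}$ in every unit interval up to time $N$. We always discard this event. Crossing one of the regions below then produces a run that covers all but $o(1)$ of the change in $f$ or $\theta$.

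## 5 Fast and Slow Mixing on the Same Loss

Fix $k\ge5$, and set $m=2k+2$ and $D=m+4$. On $\mathbb S$ use the coordinates

$$s=|y|,\qquad v=\frac{(x_0,w)}{\sqrt{1-s^2}}\in\mathbb S^{m+1},\qquad r=\frac{|w|}{\sqrt{1-s^2}}.$$

For a small constant $c_0>0$, define

$$L=s^{m+2}+c_0\,\chi(s)\,r^m\,y^\top H(-1/r)\,y,\tag{9}$$

where the second term is $0$ if $r=0$ or $s\ge\frac12$.

**Theorem 5.1.** *The loss (9) is $C^k$ and admissible. With the noise (3), there are $c,C>0$ depending only on $k$ such that the following hold.*

*(a) Let $\delta=0$. There is a law $\mu_\varepsilon$ such that, for (2), $\|\operatorname{Law}(\bar X(t))-\mu_\varepsilon\|_{\rm TV}\to0$ as $\varepsilon\to0$. The convergence is uniform over all initial directions and all $t\ge C\varepsilon^{-1}\log(1/\varepsilon)$.*

*(b) Let $\delta\in(0,\frac12]$. There is an open set $O\subset\mathbb S$, containing minimizers at which (H3) holds, with the following property. For all small $\varepsilon$, both (1) and (2), started anywhere in $O$, are trapped until time $\exp(\varepsilon^{-c})$ with probability at least $0.9$.*

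The proof is in Appendix C. We chose the dimension so that the flatness weight $r^{-m}$ is integrable on $\Gamma_1=\mathbb S^{m+1}$. Flatness alone therefore cannot hold the process at $\pm e_0$. The motor, however, creates a barrier of height of order $\delta/r$ for a process at distance $r$ from these points.

## 6 The Optimal Trapping Exponent

To approach the exponent $1/2$, we need about $\varepsilon^{-1/2}$ periods of the motor inside a valley whose walls are only slightly lower than a constant. We obtain them by winding a valley around a high-dimensional torus that shrinks to $e_0$. Gradient flow follows the valley all the way to $e_0$, but the motor pushes SGD the other way.

**Theorem 6.1** (Slow Mixing of SGD+WD). *For every $k\ge5$ and $\alpha\in(0,\frac12)$ there are a dimension $D$ and an admissible $C^k$ loss, with $\Gamma_1$ a great circle, such that every neighborhood of $e_0$ contains a nonempty open set $O\subset\mathbb S$ with these properties.*

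*(a) Gradient flow from any point of $O$ converges to $e_0$.*

*(b) Fix any $\delta\in(0,\frac12]$ in (3). Both (1) and (2), started anywhere in $O$, are trapped until time $\exp(\varepsilon^{-\alpha})$ with probability tending to $1$ as $\varepsilon\to0$.*

A standard argument (compare [14]) shows that the exponent cannot exceed $1/2$.

**Proposition 6.2.** *Let the $L_\xi$ be any scale-invariant $C^2$ losses for which $\Sigma$ is positive definite on every tangent space of $\mathbb S$. Under (2), the direction hits any given nonempty open set in expected time at most $\exp(C\varepsilon^{-1/2})$.*

Both results are proved in Appendix D. Proposition 6.2 bounds hitting times. We do not claim a matching upper bound on the mixing time.

## 7 Related Work

**Fast Equilibrium Conjecture.** Wang and Wang [4] treated non-degenerate critical points and described slow tunneling between basins. Li, Wang and Yu [2] allowed a manifold of minimizers. Li, Wang and Wang [5] then removed the requirements of analyticity and of a unique basin in generic situations. Our losses are non-generic, and they are slow within one basin.

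**Noise-Driven Motion Along Minimizers.** The closest precedent for our mechanism is the cycling example of Damian, Ma and Lee [6], proved in the form of a "$k$-phase motor" by Li, Wang and Arora [3, Appendix C.4]. It shows that state-dependent normal noise can create a drift that is not a gradient. Lemma 3.1 is an instance of the general drift formula of [3], arranged so that constant covariance suffices. Yang, Tang and Tu [11] derived a logarithmic flatness potential from anisotropic noise. Directed transport by non-equilibrium noise is the classical subject of Brownian motors [12].

**Degenerate Minimizers Under Isotropic Noise.** For Langevin dynamics on a compact manifold, the relaxation time is governed by the largest energy barrier up to polynomial factors [10]. Gong, He and Shen [9] obtained temperature-independent Poincaré inequalities under local Polyak–Łojasiewicz conditions. Larsson [8] derived a candidate limit for analytic potentials that is biased toward singular minimizers. These works concern reversible dynamics. Theorem 5.1 shows that our slowdown can be entirely absent in that setting.

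**Long Valleys.** The winding in Theorem 6.1 borrows the idea of chained frequencies from Nesterov's Chebyshev–Rosenbrock functions [13].

## 8 Conclusion and Future Work

For finitely differentiable losses, a connected analytic manifold of minimizers and nearly isotropic noise imply no mixing bound $\exp((\eta\lambda)^{-\alpha})$ with a dimension-independent $\alpha<1/2$. An extension of [2] to degenerate Hessians therefore needs a further hypothesis. Our constructions rely on infinitely many oscillations. Whether analyticity of the loss itself restores a polynomial bound under anisotropic noise remains open.

## A Omitted Proofs in Section 2

*Proof of Lemma 2.3.* The formulas for $f$ follow from homogeneity and Itô's formula. Since $\nabla L_\xi(x)\perp x$,

$$|x(n+1)|^2=(1-\varepsilon)^2|x(n)|^2+\eta^2|\nabla L_{\xi_n}(u)|^2/|x(n)|^2.$$

The $y$-block of $(I-uu^\top)\zeta_\xi$ has norm at least $\sqrt2-\sqrt D|y|$, so $|\nabla L_\xi|\ge1$ on $\mathcal G$. For $\varepsilon\le\frac14$, squaring gives

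$$|x(n+1)|^4\ge(1-4\varepsilon)|x(n)|^4+\eta^2.$$

For (2), Itô's formula gives the norm equation of [1],

$$\mathrm d|X|^4=\big(2\eta^2\operatorname{tr}\Sigma(\bar X)-4\varepsilon|X|^4\big)\mathrm dt,\tag{10}$$

and $\operatorname{tr}\Sigma\ge1$ on $\mathbb S$. In both cases the inequality $|x|^4\ge\eta^2/(4\varepsilon)$ holds initially and is preserved. It implies $\gamma\le3\sqrt\varepsilon$. ∎

*Proof of Lemma 2.4.* Let $q$ be a zero nearest to $x$. The Hessian at $q$ is positive semidefinite and vanishes on the tangent space. For $x$ close enough to $p$, its $M$-th eigenvalue is at least $1/(2B)$. Since $x-q$ is normal, Taylor expansion gives (5) and $\nabla^2L_0(x)\succeq-Be\,I$.

Let $\phi_t$ be the gradient flow. By (5), $|\nabla L_0|^2\ge L_0/(8B^3)$, so

$$e(\phi_tx)\le2B\,e(x)\exp(-t/(16B^3)).$$

After shrinking the ball polynomially, trajectories stay where these bounds hold, and $B\int_0^\infty e(\phi_tx)\,\mathrm dt\le1$. The linearized flow from any time to any later time then has norm at most $3$. Applying Duhamel's formula successively to the variational equations gives $\|\partial^j\phi_t\|\le\operatorname{poly}(B(1+t))$ for $1\le j\le4$.

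Put $\psi_n=\phi_{n+1}-\phi_n$, so that $\sup|\psi_n|\le\operatorname{poly}(B)\exp(-n/(16B^3))$. Let $2\varrho$ be the radius of the ball. The Landau–Kolmogorov inequality along segments gives, on the concentric ball of radius $\varrho$,

$$\|\partial^j\psi_n\|\le C\big(a^{-j}\sup|\psi_n|+a^{4-j}\sup\|\partial^4\psi_n\|\big)\qquad(j\le3,\ a\le\varrho),$$

with $C$ absolute. Take $a=\varrho\exp(-n/(64B^3))$. The right side is at most $\operatorname{poly}(B(1+n))\exp(-n/(64B^3))$, which sums to $\operatorname{poly}(B)$. So $\phi_n\to\Phi$ in $C^3$ with the required bounds. The flow preserves the norm, so $\Psi$ takes values in $\Lambda$. ∎

## B Omitted Proofs in Section 4

*Proof of Lemma 4.1.* Take $B\ge\max_\xi\sup_{\mathbb S}|\nabla L_\xi|$ and $\beta=1/(B^5\bar\gamma)$. A step of (1) from $\mathcal W$ changes $f$ by

$$\Delta f\le-\gamma\langle\nabla f,\nabla L_\xi\rangle+\tfrac12\gamma^2B^3.$$

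By Hoeffding's lemma,

$$\log\mathbb E\,e^{\beta\Delta f}\le-\beta\gamma/B+\tfrac12\beta\gamma^2B^3+\tfrac12\beta^2\gamma^2B^4\le0.$$

By (4), the same expression bounds the drift of $e^{\beta f}$ under (2), divided by $e^{\beta f}$. So $e^{\beta f}$ is a supermartingale during a run. Apply the maximal inequality and sum over the starting times. ∎

*Proof of Lemma 4.2.* Define $\varphi$ by $\varphi'=\frac12b_0e^U$. By (8), on $\Lambda'$,

$$e^{-\varphi}\mathcal Ae^{\varphi}=\tfrac\kappa2\varphi'(\varphi'-b)\le-\tfrac18b_0^2e^{-C_0}\le-1/B.\tag{11}$$

Let $f=\varphi\circ\theta\circ\Psi$. By Lemma 2.4, its first three derivatives are bounded by $\operatorname{poly}(B)$ near $\Lambda'$. For a step of (1) from $\mathcal W$, Taylor expansion gives

$$\mathbb E\,e^{\Delta f}\le1-\gamma\langle\nabla f,\nabla L\rangle+\tfrac12\gamma^2\big\langle\nabla^2f+\nabla f\nabla f^\top,\ \Sigma+\nabla L\nabla L^\top\big\rangle+\operatorname{poly}(B)\gamma^3.$$

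We have $\langle\nabla f,\nabla L_0\rangle=0$ exactly. The first-order term is therefore at most $\gamma\operatorname{poly}(B)/N\le1/N$.

On $\mathcal W$ we have $|\nabla L|\le(B+1)\rho$. Hence the coefficient of $\gamma^2$ differs by at most $\operatorname{poly}(B)\rho$ from the left side of (11) at a nearby point of $\Lambda'$. For a suitable $\rho=1/\operatorname{poly}(B)$, this coefficient is at most $-1/(2B)$, which absorbs the cubic term. Thus $\mathbb Ee^{\Delta f}\le1+1/N$.

For (2), formula (4) gives the same bound on the relative drift, without the cubic term or $\nabla L\nabla L^\top$. In both cases $e^{f-t/N}$ is a supermartingale during a run, where $t$ denotes time.

Finally, $|\theta\circ\Psi-\theta|\le1$ on $\mathcal W$. So an increase of $\theta$ by $h\ge4$ raises $f$ by at least $b_0e^{-C_0}h/4$. The maximal inequality completes the proof. ∎

## C Omitted Proofs in Section 5

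### C.1 Admissibility

The derivatives of order $j$ of $r^mH(-1/r)$ are $O(r^{m-2j})$, so $L$ is $C^k$. At fixed $v$ and $y/|y|$,

$$s\,\partial_sL-2L=m\,s^{m+2}+c_0\,s\chi'(s)\,r^my^\top Hy\ge0\tag{12}$$

if $c_0$ is small, because $\chi'$ vanishes for $s\le\frac14$. The critical points are therefore the minimizers $\{s=0\}$ and the maximizers $\{s=1\}$. The normal Hessian on $\Gamma_1$ is $2c_0r^mH$, which is definite except at $\pm e_0$. Inequality (12) also gives $|\nabla L|\ge L$ for $s\le\frac12$.

### C.2 Proof of Theorem 5.1(b)

**The motor.** Take $L_0=L$ and $\theta=-1/r$ on $\{x_0>0\}$. On $\Gamma_1$,

$$\kappa:=|\nabla\theta|^2=\frac{1-r^2}{r^4},\qquad\Delta\theta=O(r^{-3}),\qquad\det\nolimits_+\nabla^2L=4c_0^2r^{2m}\det H.$$

So (6) takes the form (8) with

$$U=\tfrac12\log\det H+\delta\int(\omega-\bar\omega)\,\mathrm d\theta+\text{const},\qquad b=\delta\bar\omega+O(r).$$

The function $U$ is periodic. Fix $\theta_1\le-2$ so that $b\ge\delta\bar\omega/2$ for $\theta\le\theta_1$.

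Let $R=\varepsilon^{-2c}$. Lemma 4.2 applies on $\Lambda'=\{-R\le\theta\le\theta_1\}\subset\Gamma_1$ with $B=R^{m+1}$, and provides $\rho\ge R^{-C_k}$. Put $\ell=\frac13(\rho/2)^{m+2}$. A point with $L\le3\ell$ is then within distance $\rho$ of $(v,0)$.

Lemma 4.1 applies to $f=L/\ell$ on $\{1\le f\le3\}$, with parameter $O(1/\ell)$. Choose $c=c(k)<\frac14$ so small that both lemmas apply, $\ell\ge\sqrt{\bar\gamma}$, and the bound of Lemma 4.1 is at most $(N+1)\exp(-\varepsilon^{-1/4})$. Set $N=\exp(\varepsilon^{-c})$.

**Trapping.** Fix $\theta_*<\theta_1-6$, and suppose first that the process starts with $L\le\ell$ and $\theta\le\theta_*+1$. The region

$$\{L<3\ell,\ x_0>0,\ r<1/|\theta_1|\}$$

lies in $\mathcal G\cap\{x_0\ge\frac12\}$. Leaving it by time $N$ requires one of three events:

1. The loss crosses from $\ell$ to $3\ell$. This has probability $o(1)$ by Lemma 4.1.
2. The initial run in $\mathcal W=\{L\le3\ell,\ -R\le\theta\le\theta_1\}$ raises $\theta$ by $\theta_1-\theta_*-2$. By Lemma 4.2, this has probability at most $0.01$ if $\theta_*$ is a sufficiently negative constant.
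3. A later run in $\mathcal W$ raises $\theta$ by $R/2$. This has probability at most $3(N+1)e^{-\Omega(R)}=o(1)$.

**An open set of initializations.** Choose $p\in\Gamma_1$ with $\theta(p)=\theta_*$. Take a small fixed ball around $p$ whose closure lies inside the domain of Lemma 2.4, inside $\mathcal G$, and inside $\{|\theta-\theta_*|<1\}$. Stop the process when it leaves this ball or when $L\le\sqrt{\bar\gamma}$.

Before that time, (5) bounds the expected change of $L$ by

$$-c'\gamma L+O(\gamma^2)\le-\tfrac12c'\gamma\sqrt{\bar\gamma}.$$

Thus the stopped loss is a supermartingale, and $\mathbb E\sum\gamma^2\le\bar\gamma\,\mathbb E\sum\gamma=O(\sqrt{\bar\gamma})$. Since $\partial\Psi\,\nabla L=0$, the increments of $\Psi$ have conditional mean and variance $O(\gamma^2)$. The maximal displacement of $\Psi$ therefore tends to $0$ in probability. The same statements hold for (2) with integrals in place of sums.

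With probability at least $0.99$, the stopped loss never exceeds $100$ times its initial value. Also $|u-\Psi(u)|=O(\sqrt{L(u)})$. So from a small enough fixed neighborhood $O$ of $p$, with probability $0.99-o(1)$ the process either stays in the ball forever or reaches $L\le\sqrt{\bar\gamma}\le\ell$ inside it. In the second case we restart the clock and apply the trapping argument. The bound $\gamma\le\bar\gamma$ remains valid. The total failure probability is at most $0.02+o(1)$. ∎

### C.3 Proof of Theorem 5.1(a)

Let $\gamma_*^2=2\varepsilon/(D-1)$, $\tau=\gamma_*/2$, and $\mu_\varepsilon\propto e^{-L/\tau}\mathrm{dvol}$.

**Lemma C.1.** *For all small $\tau$ and all smooth $f$, we have $\operatorname{Var}_{\mu_\varepsilon}f\le C\int|\nabla f|^2\mathrm d\mu_\varepsilon$.*

*Proof.* The volume element is $(1-s^2)^{m/2}\mathrm dv\,\mathrm dy$. We have $|\nabla f|^2\ge(1-s^2)(\partial_sf)^2$ everywhere, and $|\nabla f|^2\asymp|\nabla_vf|^2+|\nabla_yf|^2$ for $s\le\frac12$. Set

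$$r_0=\tau^{1/(m+2)},\qquad a(v)=\sqrt\tau\,(r+r_0)^{-m/2}.$$

Then $a\le r_0$ and $|\nabla a|\le m/2$. Considering $r\le r_0$ and $r\ge r_0$ separately shows that $L=O(\tau)$ for $s\le a$ and $L\asymp\tau$ at $s=a/2$. Let $g(v)$ be the Lebesgue average of $f(v,\cdot)$ over the disk $|y|\le a(v)$.

*Fibers.* Fix $v$ and a ray in $y$, and put $\varpi(s)=s(1-s^2)^{m/2}e^{-L/\tau}$. By (12), $L/s^2$ is nondecreasing, and $\partial_sL\ge c\tau/a$ for $s\ge a/2$. Hence for $s'\ge s\ge a/2$,

$$\varpi(s')\le\big(1+2(s'-s)/a\big)e^{-c(s'-s)/a}\,\varpi(s).$$

It follows that $\int_s^1\varpi\le C(1-s^2)\varpi(s)$ and $\int_0^1\varpi\asymp a^2$. For $s_0\in[a/2,a]$, Cauchy–Schwarz and Fubini give

$$\int_a^1(f(s)-f(s_0))^2\varpi\,\mathrm ds\le\int_{a/2}^1(\partial_sf)^2\Big(\int_s^1\varpi\Big)\mathrm ds\le C\int_0^1|\nabla f|^2\varpi\,\mathrm ds.\tag{13}$$

Average over $s_0$ and over rays. The Poincaré inequality of the disk controls both the average of $a^2(f(s_0)-g)^2$ and the contribution of $s\le a$. Integrating in $v$ yields

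$$\int(f-g)^2\,\mathrm d\mu_\varepsilon\le C\int|\nabla f|^2\,\mathrm d\mu_\varepsilon.$$

*Base.* The $v$-marginal of $e^{-L/\tau}\mathrm{dvol}$ is comparable to $a^2\mathrm dv$. Differentiating $g(v)=\operatorname{avg}_{|y'|\le1}f(v,a(v)y')$ gives

$$a^2|\nabla g|^2\le C\int_{|y|\le a}|\nabla f|^2\,\mathrm dy.$$

It remains to prove a uniform Poincaré inequality for $a^2\mathrm dv$ on $\mathbb S^{m+1}$. In the polar angle $\vartheta$ from $e_0$, this measure has weight proportional to $(\sin\vartheta/(\sin\vartheta+r_0))^m$. The weight increases toward the equator and is comparable to $1$ on the band $\pi/4\le\vartheta\le3\pi/4$. The argument of (13), applied along meridians, reduces the claim to the ordinary Poincaré inequality on this band. ∎

Let $Z$ be the diffusion on $\mathbb S$ with generator $\mathcal L=\frac12(\Delta-\tau^{-1}\nabla L\cdot\nabla)$. It is reversible for $\mu_\varepsilon$. Where $L\ge2\tau$, inequality (12) gives

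$$\mathcal Ls^2\le2-Ds^2-2(1-s^2)L/\tau\le-2.$$

From any point, $Z$ therefore hits $\{L\le2\tau\}$ in expected time at most $\frac12$.

Conjugating $\mathcal L$ by $e^{-L/(2\tau)}$ gives $\frac12\Delta+\Delta L/(4\tau)-|\nabla L|^2/(8\tau^2)$. By the Feynman–Kac formula, the transition density of $Z$ with respect to volume satisfies $p_{2\tau}(u,u)=O(\tau^{-D/2})$. If $L(u)\le2\tau$, the density of $\mu_\varepsilon$ at $u$ is bounded below. By reversibility, the law of $Z_\tau$ started at $u$ then has $\chi^2$-divergence $O(\tau^{-D/2})$ from $\mu_\varepsilon$.

By Lemma C.1, this divergence decays at a constant exponential rate. So from every starting point, $Z$ is within $o(1)$ of $\mu_\varepsilon$ in total variation after time $O(\log(1/\varepsilon))$.

We now return to (2). Here $\operatorname{tr}\Sigma=D-1$ on $\mathbb S$, so by (10) the rate $\gamma(t)$ is deterministic. Since $\lambda/\eta\le1/\varepsilon$, we have $|1/\gamma(t)-1/\gamma_*|=O(\varepsilon^2)$ for $t\ge\varepsilon^{-1}\log(1/\varepsilon)$. In the clock $\int\gamma^2\mathrm dt$, the direction is a spherical Brownian motion with drift $-\nabla L/\gamma$. By Girsanov's theorem, over any later stretch of length $O(\log(1/\varepsilon))$ in this clock, its law is within $o(1)$ of that of $Z$ started at the same point. Apply this to the stretch ending at $t$, and use $\gamma_*^2\asymp\varepsilon$. ∎

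## D Omitted Proofs in Section 6

### D.1 The Loss

Let $d\ge2$, to be chosen later, and $D=2d+4$. Write $w=(w_1,z)\in\mathbb R\times\mathbb C^d$. The loss will be a function of $(w,y)$, which are coordinates on each open hemisphere $\{\pm x_0>0\}$. Define

$$A=(|z|^2+|y|^2)(|w|^2+|y|^2)^{2k},\qquad E(A)=\exp(-A^{-d}),\qquad E(0)=0.$$

The zero set of $A$ is the great circle $\Gamma_1=\{z=0,\ y=0\}$. The normal Hessian there is $2w_1^{4k}I$.

The other critical points of $A$ are its maximizers $\{x_0=w_1=0\}$. For $x_0\ne0$ this follows from homogeneity in $(w,y)$. For $x_0=0$ it follows from $A=1-w_1^2$.

**The tube.** Let $\theta_0$ be large, depending on $k$ and $d$. For $\theta>\theta_0-1$, put $r=\theta^{-1/d}$. For $\nu=(a,b,\nu_1,\nu_y)\in\mathbb R^d\times\mathbb R^{d-1}\times\mathbb R\times\mathbb R^2$ with $|\nu|<2$, set $b_d=0$ and

$$z_j=(r+r^3a_j)\exp\!\big(i(r^{-j}+r^2b_j)\big),\qquad w_1=r^3\nu_1,\qquad y=r^3\nu_y.\tag{14}$$

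This map is injective. Suppose that two parameter values with $r\ge\tilde r$ give the same point. The moduli give $r-\tilde r\le4r^3$, so $\tilde r\ge r/2$ and $|r^{-1}-\tilde r^{-1}|\le8r\le1$. Whenever $|r^{-j}-\tilde r^{-j}|\le1$, equality of the phases of $z_j$ improves this bound to $4r^2$. The mean value theorem then gives $|r^{-j-1}-\tilde r^{-j-1}|\le16r\le1$. At $j=d$, equality of phases gives $\theta=\tilde\theta$, and hence $\nu=\tilde\nu$.

The local inverse is explicit: $\theta$ is a branch of $\arg z_d$, and $\nu$ is read off from (14). The derivatives of order $j\ge1$ are $O(r^{-j})$ for $\theta$ and $O(r^{-2-j})$ for $\nu$. In the tube,

$$A\asymp r^{4k+2},\qquad|\nabla_\nu A|=O(r^2A),\qquad\partial_\theta A\le-cA/\theta.\tag{15}$$

The last bound holds because, at fixed $\nu$, each of $|z_j|^2/r$, $w_1^2/r$ and $|y|^2/r$ is nondecreasing in $r$.

**The valley.** Choose smooth nondecreasing functions $G$ and $S$ as follows. Let $G(t)=t$ for $t\le\frac14$ and $G(t)=1$ for $t\ge1$. Let $S(t)=0$ for $t\le0$ and $S(t)=1$ for $t\ge1$. In the tube, put

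$$g=1-S(\theta-\theta_0)\big(1-G(|\nu|^2)\big)+S(\theta-\theta_0-1)\,\chi(|\nu|)\,\nu_y^\top(H(\theta)-I)\nu_y.$$

Put $g=1$ elsewhere, and define

$$L_0=Ag,\qquad L=L_0+E(A).$$

The function $g$ takes values in $[0,1]$. It is smooth away from $\pm e_0$, since the tube tends to these points as $\theta\to\infty$. The derivatives of order $j\le k$ of $A(g-1)$ are $O(r^{4k+2-3j})$. Hence $L_0$ and $L$ are $C^k$.

**Admissibility.** The zero set of $L$ is $\Gamma_1$, and $g=1$ near every point of $\Gamma_1\setminus\{\pm e_0\}$. It remains to exclude critical points in the tube.

Call $\{\theta\ge\theta_0+1,\ |\nu|\le\frac12\}$ the *core*. Outside the core $\partial_\theta g\le0$, so $\partial_\theta L<0$ by (15). In the core,

$$g\asymp|\nu|^2,\qquad\nu\cdot\nabla_\nu g\ge|\nu|^2,\qquad\partial_\theta g=O(|\nu|^2).\tag{16}$$

For large $\theta_0$, (15) and (16) give $\nu\cdot\nabla_\nu L\ge\frac12A|\nu|\,(|\nu|-E'(A))$. A critical point must therefore have $|\nu|\le E'(A)$. At such a point,

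$$\partial_\theta L\le CA\,E'(A)^2-cA\,E'(A)/\theta<0,$$

because $E'(A)$ decays faster than every power of $1/\theta$. Thus $L$ is admissible.

### D.2 Proof of Theorem 6.1

We work in $\{x_0>0\}$ and put $R=\varepsilon^{-1/2}$ and $N=\exp(\varepsilon^{-\alpha})$. For large $\theta_0$, the whole tube lies in $\mathcal G\cap\{x_0\ge\frac12\}$.

**The motor.** For $\theta\ge\theta_0+2$, the zeros of $L_0$ in the tube form the curve $\Lambda=\{\nu=0\}$. On this curve $\nabla_y^2L_0=2Ar^{-6}H(\theta)$, so Lemma 3.1 applies. With $\kappa=|\nabla_\Lambda\theta|^2$, we have $\Delta_\Lambda\theta=\frac12\partial_\theta\kappa$. Hence (8) holds with the constant coefficient $b=\delta\bar\omega$ and

$$U=\tfrac12\log\big(\det\nolimits_+\nabla^2L_0/\kappa\big)+\delta\int(\omega-\bar\omega)\,\mathrm d\theta+\text{const}.$$

At $\nu=0$, the $\nu$-derivatives of (14) are $r^3$ times an orthonormal family. The $\theta$-derivative is $r$ times the remaining unit vector, up to an error $O(r^2)$. Consequently $\kappa\asymp r^{-2}$, and all nonzero eigenvalues of $\mathsf H=\nabla^2L_0$ are $\asymp Ar^{-6}\asymp r^{4k-4}$.

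The oscillation of $U$ on $[R/2,3R]$ is therefore bounded independently of $R$. Moreover $U',U''=O(r^{-C_k})$. This follows from the constant-rank relations $(\log\det_+\mathsf H)'=\operatorname{tr}(\mathsf H^+\mathsf H')$ and $\|(\mathsf H^+)'\|\le3\|\mathsf H^+\|^2\|\mathsf H'\|$.

Thus Lemma 4.2 applies on $\Lambda'=\{\nu=0,\ R\le\theta\le2R\}$ with $B=R^{C_k/d}$. It provides $\rho\ge R^{-q/d}$, where $q\ge1$ **depends only on $k$**. Multiplicative constants depending on $d$ or $\delta$ are absorbed by taking $R$ large.

**The side wall.** Let $f=r^{-2q}g$. On the shell $\{1\le f\le3,\ \theta\ge\theta_0+2\}$ we have $|\nu|\asymp r^q$. By (14) and (16), $|\nabla g|\ge cr^{q-3}$ there. Also

$$\nabla f=r^{-2q}\big(\nabla g+O(g/r)\big),\qquad\nabla L=A\big(\nabla g+O(g/r)\big)+E'(A)\nabla A.$$

Since $g/r=O(r^{2q-1})$, the terms containing $\nabla g$ dominate for large $\theta_0$. Hence

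$$\langle\nabla f,\nabla L\rangle\ge cAr^{-6}>0.\tag{17}$$

So Lemma 4.1 applies to the part of the shell with $\theta\le2R$, again with a parameter of the form $R^{C_k/d}$.

**The back wall.** Let $3\ell>0$ be the infimum of $E(A)$ over the part of the tube with $\theta\le\theta_0+3$. The compact set $\{\ell\le L\le3\ell\}$ contains no critical point. Lemma 4.1 applies to $L/\ell$ on this set with a constant parameter.

**Initialization.** For any sufficiently large fixed $\theta_1$, let

$$O=\{|\theta-\theta_1|<1,\ f<1,\ L<\ell\}.$$

This set is open and nonempty, and it shrinks to $e_0$ as $\theta_1\to\infty$. By (17) and the monotonicity of $L$, gradient flow from $O$ stays in $\{\theta>\theta_0+3,\ f<3\}$. The only critical point in the closure of this region is $e_0$. This proves (a).

**Trapping.** To leave $\{\theta_0+3<\theta<2R,\ f<3\}$, the process must cross the back wall, cross the side wall, or raise $\theta$ by $R/2$ during a run in

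$$\mathcal W=\{R\le\theta\le2R,\ f\le3\}.$$

The set $\mathcal W$ is within distance $O(r^{q+3})\le\rho$ of $\Lambda'$. On it $A^{-d}\ge R^3$, so $|\nabla(L-L_0)|\le e^{-R^2}\le\min(\rho,1/N)$. By Lemmas 4.1 and 4.2 and Remark 4.3, the probability of leaving by time $N$ is at most

$$CN\Big(e^{-cR}+\exp\big(-cR^{1-C_k/d}\big)\Big).$$

Choose $d$ so large that $1-C_k/d>2\alpha$ and that $\bar\gamma=3/R$ is at most $1/\operatorname{poly}(R^{C_k/d})$ for large $R$. Both requirements involve only $k$ and $\alpha$. Since $N=\exp(R^{2\alpha})$, the probability tends to $0$. This proves (b). ∎

### D.3 Proof of Proposition 6.2

Let $V$ be the open set. Choose a smooth $f:\mathbb S\to[0,1]$ with no critical point outside $V$. For example, transport a height function by a diffeomorphism that moves both of its critical points into $V$.

By (10), $\gamma\asymp\sqrt\varepsilon$ after time $\varepsilon^{-1}\log(1/\varepsilon)$. Put $\beta=C_1/\sqrt\varepsilon$. By (4), outside $V$ the drift of $e^{\beta f}$ is then at least

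$$e^{\beta f}\,(c\beta^2\gamma^2-C\beta\gamma)\ge1,$$

provided $C_1$ is large. Since $e^{\beta f}\le e^\beta$, optional stopping bounds the expected remaining time to hit $V$ by $e^\beta$. ∎
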